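# Multivariate expectile-based distribution: a short proof by completing the square

Claude

*Autonomous unpublished manuscript*

## Summary

The multivariate expectile-based distribution (MED) of Arbel et al. (2023) is obtained by exponentiating the loss that defines geometric expectiles. In every dimension and for every asymmetry parameter $\rho\in[0,1)$, it is log-concave, its normalizing constant and expectation are explicit, and its location parameter is both its unique mode and an expectile. We give a short, self-contained proof of this result. Completing a square in the loss makes convexity immediate and reduces the normalization to a Gaussian integral. The same calculation shows that, for the standardized MED in dimension at least two, the marginal orthogonal to the asymmetry direction is exactly Gaussian. It also yields an exact sampler with no rejection step.

*Some key words:* Convexity; Exact simulation; Multivariate expectiles; Transformation of scale.

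## 1. Introduction

Expectiles (Newey and Powell, 1987) minimize an asymmetrically weighted squared error. Herrmann et al. (2018) carried them over to $\mathbb R^d$ in the spirit of the geometric quantiles of Chaudhuri (1996); see Konen and Paindaveine (2022) for a broader family of losses. Arbel et al. (2023) turned the expectile loss into a probability density, the MED, so that likelihood and Bayesian methods can be applied to geometric expectiles. Two steps of their construction carry most of the difficulty.

The first is the strict convexity of the loss. Herrmann et al. (2018, Theorems 4.2 and 4.3) deduce it from a parallelogram inequality, which they prove by factorizing a trigonometric polynomial. Frongillo and Kash (2021) build on that argument to obtain strong convexity. Arbel et al. (2023) give the simplest proof known to us: they compute the trace and determinant of the Hessian in the plane, then pass to dimension $d$ by a monotonicity argument.

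The second is the normalizing constant. Through successive changes to polar coordinates, Arbel et al. (2023) reduce it, for $d\ge2$, to

$$
\int_0^\pi \frac{(\sin\psi)^{d-2}}{(1+\rho\cos\psi)^{d/2}}\,\mathrm d\psi ,
$$

whose value they report without the calculation. Their formula for the expectation rests on a second integral of this kind. Power (2026) starts from the same polar decomposition to build a rejection sampler with acceptance probability at least $1-e^{-1}$, a construction that does not need the constant.

### 1·1. *Our contribution*

Arbel et al. (2023) label none of their results a theorem. We take as their main theorem the result they announce first, on log-concavity, mode and expectile, together with the normalizing constant and the expectation. Theorem 1 below contains all of this, namely their Lemma A1, Proposition A2 and Proposition 3, under the original assumptions. Their results on inference are not revisited.

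Both difficult steps are handled by completing a square (Section 2). Convexity is read off a sum of squares, with no derivative and no reduction to the plane. The constant follows from one scalar substitution, with no angular integral or special function. The expectile property comes from $e^{-t}\ge1-t$, in place of differentiation under the integral sign, coercivity and convexity. The expectation is a routine series of Gaussian moments. Section 3 records what the substitution also gives: a marginal distribution, a sampler and the quadratic moment.

We have not found the completed square in earlier work on this loss, but the devices combined with it are classical. Discarding the odd part of a Jacobian is the principle of the Cauchy–Schlömilch transformation, developed for distributions by Baker (2008) and Jones (2014, 2016). The expectile argument is the information inequality (Kullback and Leibler, 1951). The random sign in the sampler is the usual way of generating skew-symmetric laws (Azzalini and Capitanio, 2003).

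The Appendix gives the proofs in full. They invoke no result from the works cited above.

### 1·2. *Notations*

A vector of $\mathbb R^d$ is split as $\boldsymbol z=(z_1,\boldsymbol z_{-1})$, its Euclidean norm is $\|\boldsymbol z\|$, and $\boldsymbol u_1=(1,0,\dots,0)$. A symmetric positive definite matrix $\boldsymbol M$ induces the inner product $\langle\boldsymbol x,\boldsymbol y\rangle_{\boldsymbol M}=\boldsymbol x^\top\boldsymbol M\boldsymbol y$ and the norm $\|\cdot\|_{\boldsymbol M}$. The standard Gaussian density on $\mathbb R^d$ is $\phi_d$. When $d=1$, the block $\boldsymbol z_{-1}$ is absent, its norm is $0$, and $\phi_0=1$. With $(s)_k=\Gamma(s+k)/\Gamma(s)$, the hypergeometric function is

$$
{}_2F_1(p,q;r;x)=\sum_{k\ge0}\frac{(p)_k(q)_k}{(r)_k}\frac{x^k}{k!},\qquad |x|<1 .
$$

## 2. Multivariate expectile-based distribution

Fix $d\ge1$, $\rho\in[0,1)$, a symmetric positive definite $d\times d$ matrix $\boldsymbol\Sigma$, and $\boldsymbol\mu,\boldsymbol\nu\in\mathbb R^d$ with $\|\boldsymbol\nu\|_{\boldsymbol\Sigma^{-1}}=1$. The expectile loss is

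$$
\Lambda(\boldsymbol x)=\|\boldsymbol x\|_{\boldsymbol\Sigma^{-1}}^2+\rho\,\|\boldsymbol x\|_{\boldsymbol\Sigma^{-1}}\langle\boldsymbol x,\boldsymbol\nu\rangle_{\boldsymbol\Sigma^{-1}} .
$$

The geometric expectile $\mathbf e_{\rho,\boldsymbol\nu,\boldsymbol\Sigma}(\boldsymbol X)$ of a square-integrable random vector $\boldsymbol X$ is the minimizer of $\boldsymbol x\mapsto E\Lambda(\boldsymbol X-\boldsymbol x)$.

**Definition 1** (Arbel et al., 2023). *The distribution $\mathrm{MED}(\boldsymbol\mu,\boldsymbol\Sigma,\boldsymbol\nu,\rho)$ has density*

$$
f(\boldsymbol x)=\frac{c_d(\rho)\,e^{-\Lambda(\boldsymbol x-\boldsymbol\mu)/2}}{(2\pi)^{d/2}(\det\boldsymbol\Sigma)^{1/2}},
\qquad
c_d(\rho)=\sqrt{1-\rho^2}\left(\frac{1+\sqrt{1-\rho^2}}{2}\right)^{(d-2)/2}.
$$

**Theorem 1 (Convexity, normalization, mode, expectile and expectation).** *For all $d,\rho,\boldsymbol\Sigma,\boldsymbol\mu,\boldsymbol\nu$ as above:*

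*(i) The function $\Lambda-(1-\rho)\|\cdot\|^2_{\boldsymbol\Sigma^{-1}}$ is nonnegative and convex. In particular, $\Lambda$ is strictly convex and $f$ is strictly log-concave.*

*(ii) The function $f$ integrates to one.*

*Moreover, if $\boldsymbol X$ has density $f$, then:*

*(iii) $\boldsymbol X$ is unimodal, with unique mode $\boldsymbol\mu$.*

*(iv) The unique minimizer of $\boldsymbol x\mapsto E\Lambda(\boldsymbol X-\boldsymbol x)$ is $\boldsymbol\mu$, that is, $\mathbf e_{\rho,\boldsymbol\nu,\boldsymbol\Sigma}(\boldsymbol X)=\boldsymbol\mu$.*

*(v) The expectation is*

$$
E\boldsymbol X=\boldsymbol\mu-\frac{\rho\,c_d(\rho)\,\Gamma\left(\frac{d+3}2\right)}{\sqrt2\,\Gamma\left(\frac{d+2}2\right)}\;{}_2F_1\left(\frac{d+3}4,\frac{d+5}4;\frac{d+2}2;\rho^2\right)\boldsymbol\nu .
$$

Part (i) includes the strong convexity obtained by Frongillo and Kash (2021).

As in Arbel et al. (2023), an affine change of variables leads to the standardized distribution $\mathrm{MED}(\rho)=\mathrm{MED}(\boldsymbol 0,\boldsymbol I_d,\boldsymbol u_1,\rho)$. We write $f_\rho$ for its density and

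$$
\Lambda_\rho(\boldsymbol z)=\|\boldsymbol z\|^2+\rho z_1\|\boldsymbol z\|
$$

for its loss. Set $\kappa=\sqrt{1-\rho^2}$, $a=\sqrt{(1+\kappa)/2}$ and $b=\sqrt{(1-\kappa)/2}$. Then $a>b\ge0$ and

$$
a^2+b^2=1,\qquad 2ab=\rho,\qquad a^2-b^2=\kappa,\qquad c_d(\rho)=\kappa a^{d-2}.
$$

The proof of Theorem 1 rests on two identities, each checked by expanding the square and using $z_1^2+\|\boldsymbol z_{-1}\|^2=\|\boldsymbol z\|^2$:

$$
\Lambda_\rho(\boldsymbol z)=\big(az_1+b\|\boldsymbol z\|\big)^2+a^2\|\boldsymbol z_{-1}\|^2, \tag{1}
$$

$$
\Lambda_\rho(\boldsymbol z)-(1-\rho)\|\boldsymbol z\|^2=\frac\rho2\Big\{\big(z_1+\|\boldsymbol z\|\big)^2+\|\boldsymbol z_{-1}\|^2\Big\}. \tag{2}
$$

The second is the endpoint case of the first, since its left-hand side is $\rho\Lambda_1(\boldsymbol z)$.

## 3. Marginal distribution, simulation and quadratic moment

The results of this section are by-products of the proof of Theorem 1 (ii), and are not needed for the theorem.

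**Corollary 1 (Orthogonal marginal).** *Let $d\ge2$, $\rho\in[0,1)$ and $\boldsymbol Z\sim\mathrm{MED}(\rho)$. Then*

$$
\boldsymbol Z_{-1}\sim\mathcal N\left(\boldsymbol 0,\ \frac{2}{1+\sqrt{1-\rho^2}}\,\boldsymbol I_{d-1}\right).
$$

Arbel et al. (2023, Proposition 8 (ii)) obtain this Gaussian density as an asymptotic equivalent of the marginal density in the tails. The two are in fact equal everywhere.

**Corollary 2 (Stochastic representation).** *Let $d\ge1$ and $\rho\in[0,1)$. Let $\boldsymbol G\sim\mathcal N(\boldsymbol 0,\boldsymbol I_d)$, and let $U$ be uniform on $(-1,1)$ and independent of $\boldsymbol G$. Put*

$$
V=\sqrt{G_1^2+\kappa\|\boldsymbol G_{-1}\|^2/a^2},\qquad
W=\begin{cases}G_1&\text{if } aVU>bG_1,\\-G_1&\text{otherwise.}\end{cases}
$$

*Then $\big((aW-bV)/\kappa,\ \boldsymbol G_{-1}/a\big)\sim\mathrm{MED}(\rho)$.*

An exact draw thus takes $d$ Gaussian variables and one uniform variable. Unlike the samplers of Arbel et al. (2023) and Power (2026), this one never rejects.

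**Corollary 3 (Quadratic moment).** *Let $d\ge1$, $\rho\in[0,1)$ and $\boldsymbol Z\sim\mathrm{MED}(\rho)$. Then*

$$
E\|\boldsymbol Z\|^2=\frac{2}{1-\rho^2}+\frac{d-2}{\sqrt{1-\rho^2}} .
$$

This is a rearrangement of Proposition 6 of Arbel et al. (2023), where it is derived from a third angular integral.

## A. Appendix: Proofs

### A·1. *Proof of the main result*

*Proof of Theorem 1.* Let the columns of $\boldsymbol A$ be an orthonormal basis for $\langle\cdot,\cdot\rangle_{\boldsymbol\Sigma^{-1}}$ whose first vector is $\boldsymbol\nu$. Then

$$
\boldsymbol A\boldsymbol u_1=\boldsymbol\nu,\qquad \|\boldsymbol A\boldsymbol z\|_{\boldsymbol\Sigma^{-1}}=\|\boldsymbol z\|,\qquad \Lambda(\boldsymbol A\boldsymbol z)=\Lambda_\rho(\boldsymbol z),\qquad |\det\boldsymbol A|=(\det\boldsymbol\Sigma)^{1/2}.
$$

The substitution $\boldsymbol x=\boldsymbol\mu+\boldsymbol A\boldsymbol z$ therefore reduces every assertion to the standardized case, in which we write $\boldsymbol Z$ for $\boldsymbol X$.

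(i) The function $z_1+\|\boldsymbol z\|$ is nonnegative and convex, hence so is its square, and hence so is the right-hand side of (2). Adding $(1-\rho)\|\boldsymbol z\|^2$ gives a strictly convex function.

(ii) Fix $\boldsymbol y=\boldsymbol z_{-1}$ and put

$$
w=az_1+b\|\boldsymbol z\|,\qquad v=bz_1+a\|\boldsymbol z\| . \tag{A1}
$$

Since $a>b\ge0$ and $z_1\mapsto\|\boldsymbol z\|$ is 1-Lipschitz, $z_1\mapsto w$ is an increasing bijection of $\mathbb R$. Also $v\ge0$, $v^2-w^2=\kappa\|\boldsymbol y\|^2$ and $aw-bv=\kappa z_1$. Thus

$$
v=\sqrt{w^2+\kappa\|\boldsymbol y\|^2},\qquad z_1=\frac{aw-bv}{\kappa},\qquad \frac{\mathrm dz_1}{\mathrm dw}=\frac a\kappa\left(1-\frac{bw}{av}\right). \tag{A2}
$$

If $\|\boldsymbol y\|=0$, as when $d=1$, the substitution is piecewise linear and the last formula holds for $w\ne0$. By (1) and $c_d(\rho)=\kappa a^{d-2}$,

$$
f_\rho(z_1,\boldsymbol y)\,\mathrm dz_1=a^{d-1}\phi_{d-1}(a\boldsymbol y)\,\phi_1(w)\left(1-\frac{bw}{av}\right)\mathrm dw . \tag{A3}
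$$

The ratio $w/v$ is bounded and odd in $w$, so it integrates to zero against $\phi_1$. Integration over $w$ leaves $a^{d-1}\phi_{d-1}(a\boldsymbol y)$, which is a Gaussian probability density.

(iii) By (i), $\Lambda_\rho(\boldsymbol z)\ge(1-\rho)\|\boldsymbol z\|^2$, while $\Lambda_\rho(\boldsymbol 0)=0$. The log-concave density $f_\rho$ therefore has its unique mode at $\boldsymbol 0$. The same bound shows that all moments of $\boldsymbol Z$ are finite.

(iv) Fix $\boldsymbol h\ne\boldsymbol 0$ and let $D=\{\Lambda_\rho(\boldsymbol Z-\boldsymbol h)-\Lambda_\rho(\boldsymbol Z)\}/2$. We have $D\ge1-e^{-D}$, with equality only if $D=0$. Since $\Lambda_\rho(-\boldsymbol h)>\Lambda_\rho(\boldsymbol 0)$, continuity gives $D>0$ when $\boldsymbol Z$ is near $\boldsymbol 0$, an event of positive probability. Hence

$$
ED>1-Ee^{-D}=1-\int_{\mathbb R^d}f_\rho(\boldsymbol z-\boldsymbol h)\,\mathrm d\boldsymbol z=0 .
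$$

(v) The density is even in $\boldsymbol z_{-1}$, so $E\boldsymbol Z_{-1}=\boldsymbol 0$. Let $\boldsymbol G\sim\mathcal N(\boldsymbol 0,\boldsymbol I_d)$ and $R=\|\boldsymbol G\|$. By the definition of $f_\rho$, we have $EZ_1=c_d(\rho)E(G_1e^{-\rho G_1R/2})$. Averaging over $\pm\boldsymbol G$ and expanding in a series of nonnegative terms gives

$$
-\frac{EZ_1}{c_d(\rho)}=E\{G_1\sinh(\rho G_1R/2)\}=\sum_{k\ge0}\frac{(\rho/2)^{2k+1}}{(2k+1)!}\,E\big(G_1^{2k+2}R^{2k+1}\big).
$$

Recall that $R$ is independent of $G_1/R$, that $ER^p=2^{p/2}\Gamma(\frac{d+p}2)/\Gamma(\frac d2)$, and that $EG_1^{2k+2}=(2k+1)!/(2^kk!)$. It follows that

$$
E\big(G_1^{2k+2}R^{2k+1}\big)=E\big(G_1^{2k+2}\big)\,\frac{ER^{4k+3}}{ER^{2k+2}}=\sqrt2\,\frac{(2k+1)!}{k!}\,\frac{\Gamma\left(\frac{d+3}2+2k\right)}{\Gamma\left(\frac{d+2}2+k\right)},
$$

and so

$$
EZ_1=-\frac{\rho\,c_d(\rho)\,\Gamma\left(\frac{d+3}2\right)}{\sqrt2\,\Gamma\left(\frac{d+2}2\right)}\sum_{k\ge0}\frac{\left(\frac{d+3}2\right)_{2k}}{4^k\left(\frac{d+2}2\right)_k}\,\frac{\rho^{2k}}{k!}.
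$$

Separating alternate factors gives $\left(\frac{d+3}2\right)_{2k}=4^k\left(\frac{d+3}4\right)_k\left(\frac{d+5}4\right)_k$, so the sum is the stated hypergeometric series. □

### A·2. *Proofs of results from Section 3*

*Proof of Corollary 1.* Integrating (A3) over $w$ gave $a^{d-1}\phi_{d-1}(a\boldsymbol y)$, the density of $\mathcal N(\boldsymbol 0,a^{-2}\boldsymbol I_{d-1})$. □

*Proof of Corollary 2.* Condition on $\boldsymbol G_{-1}/a=\boldsymbol y$, and let $v$ be as in (A2). A value $G_1=w$ is kept with probability $\{1-bw/(av)\}/2$, and a value $G_1=-w$ is reversed with the same probability. The conditional density of $W$ is therefore $\phi_1(w)\{1-bw/(av)\}$. Thus $(W,\boldsymbol G_{-1}/a)$ has the joint density on the right of (A3), and the formula for $z_1$ in (A2) gives the result. □

*Proof of Corollary 3.* By (A1), $\kappa\|\boldsymbol z\|=av-bw$. Take $\boldsymbol G$ and $V$ as in Corollary 2. Using (A3) and dropping the terms that are odd in $G_1$,

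$$
\kappa^2E\|\boldsymbol Z\|^2=E\,\frac{(aV-bG_1)^3}{aV}=a^2EV^2+3b^2=a^2+\kappa(d-1)+3b^2=2+(d-2)\kappa .
$$

Division by $\kappa^2=1-\rho^2$ completes the proof. □
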